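# A Short Proof of Fast Approximate Projection over Smooth Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

Levy and Krause (2019) showed that, over a smooth convex set, the projection in Online Gradient Descent (OGD) can be replaced by a procedure that makes logarithmically many queries to the constraint function. We give a short, self-contained proof of their theorem, for their algorithm and with their constants, including the errors caused by finite precision. The proof rests on one elementary lemma. Two further lines of computation show that a single reflection can replace the whole procedure, using one value query and one gradient query and incurring no error term. The regret bounds for convex and strongly-convex losses follow.

## 1 Introduction

The analysis of OGD (Zinkevich, 2003) uses two properties of the projection onto a convex set $\mathcal K$: it lands in $\mathcal K$, and it does not increase the distance to any point of $\mathcal K$. Levy and Krause (2019) considered sets
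$$\mathcal K=\{x\in\mathbb R^d:\ h(x)\le 0\}$$
with $h$ smooth and convex, where a projection may cost far more than an evaluation of $h$ or $\nabla h$. Their main theorem (Theorem 3.1 there) concerns a substitute called FastProj. After a short step $v$ from a feasible point, FastProj has the first property exactly and the second up to an error $\mu\|v\|^2$, where $\mu$ measures the curvature of $\mathcal K$.

FastProj moves to a tangent hyperplane and then follows a ray back to $\mathcal K$. The original proof studies this ray through a main lemma, which is derived from three others (Lemmas 3.1–3.4 there). The first of the three assumes that the ray hits the boundary and bounds the hitting point by solving a quadratic inequality. The second shows that the ray does hit, and the third shows that it then stays in $\mathcal K$ for some distance. An auxiliary convex minimization is needed to find a feasible point from which bisection can start.

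**Contribution:** We use the smoothness inequality to certify that prescribed points of the ray are feasible, instead of applying it at an unknown boundary point. One linear estimate, Eq. (4) below, then shows that the ray meets $\mathcal K$, bounds the hitting point, and supplies a bracket for bisection. It replaces the three lemmas and the auxiliary minimization, and it also covers inexact searches.

The same argument shows that the map
$$z\ \mapsto\ z-\frac{2h(z)}{\|\nabla h(z)\|^2}\nabla h(z)\qquad(z\notin\mathcal K)$$
has both properties of the projection exactly, throughout the range of steps that Levy and Krause allow. With this map, the curvature enters the regret only through an additive constant.

**Related work:** The closest work is Levy and Krause (2019). We retain their comparison with the tangent hyperplane and their smoothness expansion along the ray (their Eqs. (6) and (9)).

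Later methods obtain $O(\sqrt T)$ regret without smoothness of the set, using membership or separation oracles and a known interior ball (Mhammedi, 2022; Garber and Kretzu, 2022). Hutchinson and Alizadeh (2025) need only one constraint query per round, made at the point played. They take Polyak steps on a tightened constraint, and prove feasibility by a recursion across rounds from a strictly feasible start. Zhang (2026) refines their regret bound. These analyses concern other algorithms and do not give the per-step guarantee of FastProj.

Our ingredients are classical. Reflection in a violated inequality, and the fact that it does not increase distances to feasible points, go back to Agmon (1954) and Motzkin and Schoenberg (1954). The map above is the subgradient projection of Polyak (1969) with its step doubled. Overshooting is a known way to reach feasibility in finitely many steps (Bauschke and Kruk, 2004; Kolobov et al., 2021). The feasible ball given by the quadratic upper bound on $h$ is the basis of the moving balls method (Auslender et al., 2010). The left inequality in Eq. (5) is the usual error bound for such constraints; see, e.g., Yang et al. (2017). We are not aware of an earlier statement that one reflection is feasible within distance $1/(2\mu)$ of $\mathcal K$. No result from these works is assumed in our proofs.

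## 2 Setting and Preliminaries

**Notation:** Norms are Euclidean. We write $(x,z]$ for the segment from $x$ to $z$ with $x$ removed. The boundary, interior and diameter of $\mathcal K$ are $\partial\mathcal K$, $\operatorname{int}\mathcal K$ and $D$.

**Smooth sets:** Our assumptions are those of Levy and Krause. The function $h:\mathbb R^d\to\mathbb R$ is convex and $\beta$-smooth, so for all $u,p\in\mathbb R^d$,
$$h(u)+\nabla h(u)\cdot(p-u)\ \le\ h(p)\ \le\ h(u)+\nabla h(u)\cdot(p-u)+\frac\beta2\|p-u\|^2. \tag{1}$$
The set $\mathcal K=\{h\le0\}$ is nonempty and compact, and its *global curvature*
$$\mu:=\max_{q\in\partial\mathcal K}\frac{\beta}{\|\nabla h(q)\|}$$
is finite. Thus $h(q)=0$ and $\|\nabla h(q)\|\ge\beta/\mu>0$ for every $q\in\partial\mathcal K$. Any upper bound on the curvature may be used as $\mu$ below.

**Online learning:** In round $t=1,\dots,T$, the learner plays $x_t\in\mathcal K$ and then sees a convex loss $f_t$, whose gradients on $\mathcal K$ have norm at most $G$. The regret is
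$$\mathrm{Regret}_T=\max_{y\in\mathcal K}\sum_{t=1}^T\big(f_t(x_t)-f_t(y)\big).$$
A loss $f$ is *$H$-strongly-convex* if $f(y)\ge f(x)+\nabla f(x)\cdot(y-x)+\frac H2\|y-x\|^2$ for all $x,y\in\mathcal K$.

## 3 Fast Approximate Projection

**Algorithm description:** Algorithm 1 is FastProj with the accuracy $\varepsilon$ of its two searches made explicit. It finds where the step leaves $\mathcal K$, projects onto the tangent hyperplane there, and moves inward along the normal. Taking $\varepsilon=0$ gives the idealized procedure with exact searches. Our point $w$ is called $\tilde x+\hat v$ by Levy and Krause.

> **Algorithm 1: FastProj** (Levy and Krause, 2019)
>
> **Input:** $x\in\mathcal K$, $v\in\mathbb R^d$, accuracy $\varepsilon\ge0$.
>
> 1. Set $z=x+v$. If $h(z)\le0$, return $z$.
> 2. Find $\tilde x\in(x,z]\setminus\operatorname{int}\mathcal K$ with $\operatorname{dist}(\tilde x,\mathcal K)\le\varepsilon$.
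> 3. Set $n=\nabla h(\tilde x)/\|\nabla h(\tilde x)\|$, $\ s=n\cdot(z-\tilde x)$, and $w=z-sn$.
> 4. With $\alpha^*:=\min\{a\ge0: w-an\in\mathcal K\}$, find $\alpha\in[\alpha^*,\alpha^*+\varepsilon]$ such that $w-\alpha n\in\mathcal K$.
> 5. Return $w-\alpha n$.

The idealized procedure needs one convention: if $\varepsilon=0$ and $(x,z]$ misses $\mathcal K$, then $x\in\partial\mathcal K$ and we take $\tilde x=x$.

Algorithm 2 performs no search. It reflects an infeasible point $z$ in the hyperplane on which the linearization of $h$ at $z$ vanishes.

> **Algorithm 2: Reflect**
>
> **Input:** $z\in\mathbb R^d$.
>
> If $h(z)\le0$, return $z$. Otherwise return $z-2h(z)\nabla h(z)/\|\nabla h(z)\|^2$.

Both algorithms work for the same reason. Moving against the gradient lowers $h$ to first order, while curvature raises it only to second order.

**Theorem 3.1** (Levy and Krause). *Let $x\in\mathcal K$, $\|v\|\le 1/(2\mu)$ and $0\le\varepsilon\le\mu\|v\|^2/7$. Then Algorithm 1 is well defined, and its output $p$ satisfies*
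$$p\in\mathcal K,\qquad \|p-y\|\le\|x+v-y\|+\mu\|v\|^2\quad\forall y\in\mathcal K. \tag{2}$$
*For $v\neq0$ and $\varepsilon=\mu\|v\|^2/7$, it can be run with at most one gradient query and $1+2\lceil\log_2\frac{7}{\mu\|v\|}\rceil$ value queries.*

For a fixed constraint, this count is within the original bound $O(\log(1/\|v\|)+\log(1+\|v\|))$.

**Theorem 3.2.** *Let $\operatorname{dist}(z,\mathcal K)\le1/(2\mu)$, as holds for $z=x+v$ in Theorem 3.1. Then Algorithm 2 makes one value query and at most one gradient query, and its output $p$ satisfies*
$$p\in\mathcal K,\qquad \|p-y\|\le\|z-y\|\quad\forall y\in\mathcal K. \tag{3}$$

### 3.1 Proofs of Theorems 3.1 and 3.2

The following lemma says that one query outside the interior of $\mathcal K$ yields a halfspace containing $\mathcal K$ and a sufficient condition for membership in $\mathcal K$.

**Lemma 3.1.** *Let $u\notin\operatorname{int}\mathcal K$. Then $\nabla h(u)\ne0$, and the quantities $n=\nabla h(u)/\|\nabla h(u)\|$ and $\tau=h(u)/\|\nabla h(u)\|$ satisfy:*

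*(a) $0\le\tau\le\operatorname{dist}(u,\mathcal K)$.*

*(b) If $y\in\mathcal K$, then $\tau+n\cdot(y-u)\le0$.*

*(c) If $\tau+n\cdot(p-u)+\frac\mu2\|p-u\|^2\le0$, then $p\in\mathcal K$.*

*Proof of Theorem 3.1.* We may assume $z\notin\mathcal K$. Write $r=\|v\|$ and apply Lemma 3.1 at $u=\tilde x$, so that $0\le\tau\le\varepsilon$.

*Feasibility.* The vector $w-\tilde x$ is the component of $z-\tilde x$ orthogonal to $n$, so its norm is at most $r$. For $0\le a\le r$ we have $\mu a\le\frac12$. Hence the expression in (c), at the point $w-an$, is at most
$$\varepsilon-a+\frac\mu2(r^2+a^2)\ \le\ \varepsilon+\frac\mu2r^2-\frac34a. \tag{4}$$
Therefore $w-an\in\mathcal K$ for all $a\in[a_0,r]$, where $a_0=\frac23\mu r^2+\frac43\varepsilon$. Our bound on $\varepsilon$ gives $a_0+\varepsilon\le\mu r^2\le r$. So this interval is nonempty, $\alpha^*$ exists, and $\alpha\le a_0+\varepsilon\le\mu r^2$.

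*Distance.* Part (b) with $y=x$ gives $n\cdot(\tilde x-x)\ge0$, so $n\cdot v\ge0$ and $s\ge0$. (Under the convention $\tilde x=x$, we have $n\cdot v\ge0$ because $h(x)=0$ and $h>0$ on $(x,z]$.) For any $y\in\mathcal K$, part (b) also gives $n\cdot(w-y)=n\cdot(\tilde x-y)\ge0$. Hence
$$\|z-y\|^2=\|w-y\|^2+2s\,n\cdot(w-y)+s^2\ \ge\ \|w-y\|^2.$$
Since $\|p-w\|=\alpha\le\mu r^2$, the triangle inequality gives (2).

*Queries.* For step 2, bisect $[x,z]$, keeping one feasible and one infeasible endpoint, and return the infeasible one. For step 4, the feasible values of $a\in[0,r]$ form the interval $[\alpha^*,r]$, because $w-rn\in\mathcal K$ and $\mathcal K$ is convex. So bisect $[0,r]$ and return the upper endpoint. Each search reaches length at most $\varepsilon$ after $\lceil\log_2(r/\varepsilon)\rceil$ value queries. Steps 1 and 3 add one value query and one gradient query. $\square$

*Proof of Theorem 3.2.* We may assume $z\notin\mathcal K$. Apply Lemma 3.1 at $u=z$, so that $p=z-2\tau n$ with $0\le\tau\le1/(2\mu)$. The expression in (c) equals
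$$\tau-2\tau+2\mu\tau^2=\tau(2\mu\tau-1)\le0,$$
so $p\in\mathcal K$. For $y\in\mathcal K$, part (b) gives
$$\|p-y\|^2-\|z-y\|^2=4\tau\big(\tau+n\cdot(y-z)\big)\le0.\qquad\square$$

#### 3.1.1 Proof of Lemma 3.1

Let $q\in\partial\mathcal K$ be the point of $\mathcal K$ nearest to $u$, and let $\delta=\|u-q\|$. Every direction $e$ with $\nabla h(q)\cdot e<0$ points from $q$ into $\mathcal K$, so $(u-q)\cdot e\le0$ by the choice of $q$. Thus $u-q$ is a nonnegative multiple of $\nabla h(q)$. Since $h(q)=0$, convexity at $q$ and at $u$ gives
$$\delta\|\nabla h(q)\|=\nabla h(q)\cdot(u-q)\ \le\ h(u)\ \le\ \nabla h(u)\cdot(u-q)\le\delta\|\nabla h(u)\|. \tag{5}$$
It follows that $\|\nabla h(u)\|\ge\|\nabla h(q)\|\ge\beta/\mu$. This also holds when $\delta=0$, since then $u=q$. Dividing (5) by $\|\nabla h(u)\|$ gives (a). Dividing the two inequalities of (1) by $\|\nabla h(u)\|$ gives (b) and (c). $\square$

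## 4 Regret Guarantees

### 4.1 Convergence Guarantees

Start from any $x_1\in\mathcal K$, and put $g_t=\nabla f_t(x_t)$ and $v_t=-\eta_tg_t$. Compute $x_{t+1}$ by one of two rules, each with its own constant $\kappa$:

- **FastProj** on $(x_t,v_t)$ with $\varepsilon=\mu\|v_t\|^2/7$. Here $\kappa:=1+2\mu D$.
- **Reflect** on $x_t+v_t$. Here $\kappa:=1$.

**Theorem 4.1.** *For convex losses and $\eta_t=\frac{D}{G(1+2\mu D)\sqrt t}$, both rules give*
$$\mathrm{Regret}_T\le\left(\tfrac32+\mu D\right)GD\sqrt T.$$
*With $\eta_t=(2\mu G+G\sqrt{\kappa t}/D)^{-1}$ instead, they give*
$$\mathrm{Regret}_T\le\tfrac32GD\sqrt{\kappa T}+\mu GD^2.$$

**Theorem 4.2.** *For $H$-strongly-convex losses and $\eta_t=(2\mu G+Ht)^{-1}$, both rules give*
$$\mathrm{Regret}_T\le\frac{\kappa G^2}{2H}(1+\log T)+\mu GD^2.$$

These contain Theorems 4.1 and 4.2 of Levy and Krause. To compare the strongly-convex bounds, note that
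$$H\|x-y\|^2\le(\nabla f_t(x)-\nabla f_t(y))\cdot(x-y)\le2G\|x-y\|\qquad\forall x,y\in\mathcal K.$$
So $D\le2G/H$, and $\mu GD^2\le2\mu D\,G^2/H$. For Reflect, the last two regret bounds are the usual bounds for projected OGD plus the constant $\mu GD^2$.

### 4.2 Application: Quadratic Constraints

Let $h(x)=x^\top Ax-b$, with $A$ positive definite and $b>0$. Then $\beta=2\lambda_{\max}(A)$ and $\mu=\lambda_{\max}(A)/\sqrt{b\lambda_{\min}(A)}$. Reflect sends an infeasible $z$ to
$$z-\frac{z^\top Az-b}{\|Az\|^2}\,Az,$$
so the constraint costs one matrix-vector product per round. For $A=I$, this map is inversion in the boundary sphere.

### 4.3 Proofs of Theorems 4.1 and 4.2

We follow the standard arguments of Zinkevich (2003) and Hazan et al. (2007). All three step size choices give $\|v_t\|\le1/(2\mu)$, so Section 3 applies. Fix $y\in\mathcal K$, and let $d_t=\|x_t-y\|\le D$ and $b_t=\|x_t+v_t-y\|$. We claim that
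$$d_{t+1}^2\le b_t^2+(\kappa-1)\|v_t\|^2.$$
This is clear if $d_{t+1}\le b_t$, which always holds for Reflect. Otherwise $b_t<d_{t+1}\le D$, and (2) gives $d_{t+1}^2-b_t^2\le2D(d_{t+1}-b_t)\le2\mu D\|v_t\|^2$.

Expanding $b_t^2$ and rearranging, we get
$$g_t\cdot(x_t-y)\le\frac{d_t^2-d_{t+1}^2}{2\eta_t}+\frac{\kappa G^2}{2}\eta_t. \tag{6}$$
Set $1/\eta_0=0$, and set $H=0$ in the convex case. Summing (6) gives
$$\sum_{t=1}^T\big(f_t(x_t)-f_t(y)\big)\le\sum_{t=1}^T\frac{d_t^2}2\left(\frac1{\eta_t}-\frac1{\eta_{t-1}}-H\right)+\frac{\kappa G^2}2\sum_{t=1}^T\eta_t.$$

In Theorem 4.1 the step sizes decrease, so the first sum on the right is at most $D^2/(2\eta_T)$. Since $\sum_{t\le T}t^{-1/2}\le2\sqrt T$, the last term is at most $GD\sqrt T$ for the first choice of $\eta_t$, and at most $GD\sqrt{\kappa T}$ for the second. Substituting $\eta_T$ gives both bounds.

In Theorem 4.2 the bracket equals $2\mu G$ for $t=1$ and vanishes afterwards, while $\sum_{t\le T}\eta_t\le(1+\log T)/H$. $\square$

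### 4.4 Oracle Complexity for OGD

Reflect makes at most two queries per round. For FastProj we skip very small gradients, as Levy and Krause do: set $x_{t+1}=x_t$ whenever $\|g_t\|\le G/T$. In such a round, (6) holds with an extra $GD/T$ on the right, so each regret bound grows by at most $GD$. In every other round $\|v_t\|\ge\eta_TG/T$, and Theorem 3.1 gives $O(\log T)$ queries.

## 5 Conclusion

Outside the interior of $\mathcal K$, the gradient of $h$ has norm at least $\beta/\mu$. Given this fact, convexity controls the distance to feasible points and smoothness certifies feasibility. This proves the theorem of Levy and Krause, and it shows that one reflection meets a stronger guarantee under the same assumptions.
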